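\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{indentfirst}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gh}{\widehat{g}_n}
\newcommand{\ah}{\widehat{\alpha}_n}
\newcommand{\nh}[1]{\|#1\|_{[h]}}
\newcommand{\nml}[1]{\|#1\|_{m,\lambda}}

\begin{document}

\title{A second-moment proof of the convergence rates of robust splines
in nonparametric generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized density power divergence estimators are robust alternatives to penalized likelihood in nonparametric generalized linear models. Their loss is not convex and its tuning parameter may depend on the data, and Kalogridis, Claeskens and Van Aelst derived their rates of convergence from entropy bounds and two chaining inequalities. We give a short, self-contained proof whose probabilistic content is one variance computation and Markov's inequality. It rests on the observation that, in a first-order Sobolev norm, the same elementary bound controls the linear and the quadratic random terms of a Taylor expansion. The proof covers smoothing splines and penalized splines. It also removes one condition on the penalty parameter and does not require the tuning parameter to converge.
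\end{abstract}

\section{Introduction}

Let $t_1, \ldots, t_n$ be fixed points of $[0,1]$ and let $Y_1, \ldots, Y_n$ be independent responses following the generalized linear model (GLM)
\begin{align}
\label{eq:model}
Y_i \sim f_{g_0(t_i)}, \qquad f_{\theta}(y) = \exp\{y\theta - b(\theta)\}\, q(y), \qquad (y \in \mathcal{Y},\ \theta \in \Theta).
\end{align}
The $f_\theta$ are densities with respect to Lebesgue or counting measure $\mu$, the function $q$ is positive on $\mathcal{Y} \subset \mathbb{R}$, and $\Theta$ is an open interval, possibly $\mathbb{R}$. The dispersion is known and set to one. The aim is to estimate the smooth function $g_0 : [0,1] \to \Theta$.

To obtain estimates that withstand outliers, \citet{KCV} minimize a density power divergence plus a roughness penalty. Their main result, Theorem~1 of that paper, says that this criterion has a local minimizer converging to $g_0$ at the rate of the least-squares smoothing spline, even if the index $\alpha$ of the divergence is chosen from the data. Their Theorem~2 is the counterpart for penalized splines. The proof starts from the metric entropy of Sobolev balls. It treats the score with a sub-Gaussian chaining inequality and a union bound over a grid of values of $\alpha$, and the remainder with a second chaining inequality involving entropy with bracketing \citep[Corollary~8.3 and Theorem~5.11]{vdG}.

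Other methods are available for related problems. \citet{Cox} analysed M-type smoothing splines with a smooth loss by linearizing them around a least-squares spline, and \citet{CO} developed such expansions for penalized likelihood. \citet{CEH} and \citet{KVA} extended the linearization to allow for a root-$n$ consistent scale estimate. Convex losses are treated by \citet{HS} and \citet{K22} for splines, and by \citet{K26}, through symmetrization and contraction, for general reproducing kernel Hilbert spaces. None of these rate results covers a non-convex loss with a tuning parameter that converges arbitrarily slowly, and we know of no proof of the theorem of \citet{KCV} besides the original one.

For least squares, by contrast, a very short argument is known \citep[Lemma~1 and Section~5]{EL06}. One compares the criterion at the estimator and at $g_0$. With $u$ the estimation error, the only random term has the form $n^{-1}\sum_i \xi_i u(t_i)$. A reproducing kernel turns it into the inner product of $u$ with a random element whose second moment can be written down.

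We show that this argument suffices for the density power divergence too. A Taylor expansion of the loss produces just one more random term, $n^{-1}\sum_i \zeta_i u(t_i)^2$. This is a sum of the same kind, evaluated at $u^2$. If only the first derivative enters the norm, then squaring a uniformly small function does not increase its norm, so the new term needs no new estimate. Uniformity in $\alpha$ follows by integrating the derivative in $\alpha$, and the necessary smoothness of the loss follows from the boundedness of the densities. No entropy, concentration inequality, eigenvalue estimate or fixed point theorem is used.

\section{The family of estimators}

\subsection{Density power divergence}

For $\alpha>0$, the divergence of \citet{Basu}, adapted to regression by \citet{GB}, leads to the loss
\begin{align*}
l_{\alpha}(y,\theta) = \int_{\mathcal{Y}} f_{\theta}^{1+\alpha}\, d\mu - \Big(1+\frac{1}{\alpha}\Big) f_{\theta}^{\alpha}(y).
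\end{align*}
Primes on $l_\alpha$ denote derivatives in $\theta$. The value of $\alpha$ used for estimation is a random variable $\ah$, which may depend on $Y_1, \ldots, Y_n$ in any way.

\subsection{Smoothing and penalized spline type estimators}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal{L}^2([0,1])$, and $\|\cdot\|_\infty$ for the supremum norm. For an integer $m \geq 1$, let $\W^{m,2}$ be the Sobolev space of functions $g$ on $[0,1]$ with $g^{(m-1)}$ absolutely continuous and $\|g^{(m)}\|<\infty$. The criterion of \citet{KCV} is
\begin{align*}
L_n(g) = \frac{1}{n}\sum_{i=1}^n l_{\ah}(Y_i, g(t_i)) + \lambda \|g^{(m)}\|^2,
\end{align*}
where $\lambda=\lambda_n$ is deterministic. We set $L_n(g)=\infty$ if some $g(t_i) \notin \Theta$.

A smoothing spline type estimator is a local minimizer of $L_n$ on $\W^{m,2}$, with $\lambda>0$. A penalized spline type estimator is a local minimizer of $L_n$ on $S_K^p$, with $\lambda \geq 0$ and $p>m$. Here $S_K^p \subset \W^{m,2}$ consists of the functions in $\mathcal{C}^{p-2}([0,1])$ that are polynomials of degree less than $p$ between consecutive knots $0=x_0<x_1<\cdots<x_{K+1}=1$.

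\section{Asymptotic behaviour of the estimators}

\subsection{Smoothing spline type estimators}

Errors are measured in the Hilbert norm given by
\begin{align*}
\nml{u}^2 = \|u\|^2 + \lambda\|u^{(m)}\|^2.
\end{align*}
The letters $c$ and $C$ stand for positive constants that may change from line to line. They may depend on $g_0$, $m$, $p$, the model and the constants in the assumptions, but not on $n$, the smoothing parameters or the responses. We work under three assumptions.
\begin{itemize}
\item[(C1)] The distributions in \eqref{eq:model} are not point masses. For some $\delta>0$, $f_\theta(y)$ is bounded over $y \in \mathcal{Y}$ and $\theta \in [\min g_0 - 2\delta, \max g_0 + 2\delta] \subset \Theta$.
\item[(C2)] There is an interval $A=[a_1,a_2]$, $0<a_1<a_2<\infty$, such that $\Pr[\ah \in A] \to 1$.
\item[(C3)] For all large $n$ and all absolutely continuous $\varphi$ on $[0,1]$,
\begin{align*}
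\Big| \frac{1}{n}\sum_{i=1}^n \varphi(t_i) - \int_0^1 \varphi \Big| \leq \frac{C}{n}\int_0^1 |\varphi'|.
\end{align*}
\end{itemize}

These follow from assumptions (A1)--(A6) of \citet{KCV}. Indeed, their (A3) includes the uniform boundedness of the densities over $\Theta=\mathbb{R}$. Their (A5) bounds $\E\{f_{g_0(t_i)}^{\alpha}(Y_i)|Y_i-b'(g_0(t_i))|^2\}$ away from zero, which excludes point masses. Together these give (C1). Their (A2) states that $\ah$ converges in probability to some $\alpha_0>0$, which gives (C2) with $A=[\alpha_0/2,2\alpha_0]$. Finally, (C3) is their (A6). The derivative bounds and the equicontinuity in their (A3)--(A4) need not be assumed.

\begin{example}
\normalfont
Condition (C1) holds for every continuous $g_0:[0,1]\to\Theta$ in the binary, Poisson and Gaussian models, where $f_\theta \leq 1$. It also holds for exponential responses, where $\Theta=(-\infty,0)$ and $f_\theta \leq |\theta|$.
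\end{example}

In the statements below, $\Pr$ may be read as inner probability. The proofs exhibit measurable events on which the conclusions hold, so no measurable selection of minimizers is needed.

\begin{theorem}
\label{thm:1}
Let (C1)--(C3) hold, let $g_0 \in \W^{m,2}$, and suppose that $\lambda \to 0$ and $n\lambda^{1/m} \to \infty$. Then there is a sequence $\gh$ such that, for every $D>0$,
\begin{align*}
\liminf_{n\to\infty} \Pr\big[ & \gh \text{ is a local minimizer of } L_n \text{ on } \W^{m,2} \text{ and} \\
& \nml{\gh-g_0}^2 \leq D(n^{-1}\lambda^{-1/(2m)}+\lambda) \big] \geq 1-C/D.
\end{align*}
\end{theorem}

Letting $D \to \infty$ yields Theorem~1 of \citet{KCV}. Their additional condition $n\lambda^{1/(2m)}\exp[-\lambda^{-1/m}] \to 0$ serves the union bound over $\alpha$ and is no longer needed. Their rates for the uniform error and for the derivatives follow as well.

\begin{cor}
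\label{cor:1}
If $\lambda \asymp n^{-2m/(2m+1)}$ in Theorem~\ref{thm:1}, then $\|\gh-g_0\|_\infty = O_P(n^{(1/2-m)/(2m+1)})$ and
\begin{align}
\label{eq:der}
\|\gh^{(k)}-g_0^{(k)}\|^2 = O_P(n^{-2(m-k)/(2m+1)}), \quad (k=0,\ldots,m).
\end{align}
\end{cor}

Theorem~\ref{thm:1} is deduced from one inequality, which holds for every sample size and design and does not involve the penalty. For $0<h\leq 1$ and $u \in \W^{1,2}$ put
\begin{align*}
\|u\|_n^2 = \frac{1}{n}\sum_{i=1}^n u(t_i)^2, \qquad \nh{u}^2 = \|u\|^2 + h^2\|u'\|^2,
\end{align*}
and denote the increment of the empirical loss by
\begin{align*}
\Delta_\alpha(u) = \frac{1}{n}\sum_{i=1}^n \big\{ l_\alpha(Y_i, g_0(t_i)+u(t_i)) - l_\alpha(Y_i, g_0(t_i)) \big\}.
\end{align*}

\begin{prop}
\label{prop:1}
Let $g_0$ be continuous, let (C1) hold and let $A$ be as in (C2). There is a constant $\eta \in (0,\delta]$ with the following property. For each $n$ and $h \in (0,1]$ there is a random variable $Z \geq 0$ with $\E Z^2 \leq C/(nh)$ such that
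\begin{align*}
c\|u\|_n^2 - Z\nh{u} \leq \Delta_\alpha(u) \leq C\|u\|_n^2 + Z\nh{u}
\end{align*}
simultaneously for all $\alpha \in A$ and all $u \in \W^{1,2}$ with $\|u\|_\infty \leq \eta$.
\end{prop}

Thus, in a uniform neighbourhood of $g_0$ of fixed width, the loss obeys the same bounds as the squared error.

\subsection{Penalized spline type estimators}

For penalized splines, (C3) gives way to the following conditions. They are implied by (B6), (B7) and (B8) of \citet{KCV}, respectively.
\begin{itemize}
\item[(D3)] $K=K_n \to \infty$ and $K^2/n \to 0$.
\item[(D4)] The ratio of the largest to the smallest knot spacing is bounded.
\item[(D5)] The empirical distribution function $Q_n$ of the $t_i$ satisfies $\|Q_n-Q\|_\infty = o(K^{-1})$, where $Q$ is a distribution function on $[0,1]$ whose density is bounded away from zero.
\end{itemize}

\begin{theorem}
\label{thm:2}
Let (C1), (C2) and (D3)--(D5) hold, let $g_0 \in \mathcal{C}^j([0,1])$ with $m \leq j \leq p$, and suppose that $\lambda \to 0$ and $K\min\{\lambda^2K^{2m},\lambda\} \to 0$. Then there is a sequence $\gh$ such that, for every $D>0$,
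\begin{align*}
\liminf_{n\to\infty} \Pr\big[ \gh \text{ is a local minimizer of } L_n \text{ on } S_K^p \text{ and } \|\gh-g_0\|^2 \leq D r_n \big] \geq 1-C/D,
\end{align*}
where $r_n = n^{-1}\min\{K,\lambda^{-1/(2m)}\} + \min\{\lambda^2K^{2m},\lambda\} + K^{-2j}$.
\end{theorem}

Here $\lambda^{-1/(2m)}=\infty$ if $\lambda=0$. This contains Theorem~2 of \citet{KCV}, again without its exponential condition, and it leads to their second corollary.

\begin{cor}
\label{cor:2}
If, in addition to the conditions of Theorem~\ref{thm:2}, $\lambda \asymp n^{-2m/(2m+1)}$ and $K \asymp n^\gamma$ with $\gamma \geq 1/(2m+1)$, then \eqref{eq:der} holds.
\end{cor}

\section{Discussion}

The tools used here are classical. Lemma~\ref{lem:noise} below, for a single $\alpha$, and the comparison step in the proof of Theorem~\ref{thm:1} are taken from \citet{EL06}; see also \citet[Chapter~13]{EL09}. Section~4 of the former work applies a first-order kernel to products of functions in order to handle random designs, and is the nearest precedent for our treatment of $u^2$. Expanding a smooth loss to third order is the approach of \citet{Huber} and \citet{Cox}, and bounding a supremum by the integral of a derivative is a standard device. Our contribution is to combine these into Proposition~\ref{prop:1}, which replaces all the empirical process theory in the original proofs of both theorems.

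Like the original theorems, ours assert that a good local minimizer exists and say nothing about global minimizers. They also keep $\ah$ away from zero. The argument is specific to one covariate, since point evaluation is not continuous on the first-order Sobolev space in higher dimensions.

\section{Appendix: proofs of the theoretical results}

\subsection{Proofs of Proposition 1, Theorem 1 and Corollary 1}

We need three short lemmas, on the norms, the loss and the noise. The first collects well-known inequalities \citep[cf.][Chapter~13]{EL09}, which we prove for completeness.

\begin{lemma}
\label{lem:norms}
Let $0<h\leq 1$. Every $u \in \W^{1,2}$ satisfies
\begin{align}
\label{eq:calc}
\int_0^1 |(u^2)'| \leq h^{-1}\nh{u}^2, \qquad \|u\|_\infty^2 \leq 2h^{-1}\nh{u}^2, \qquad \nh{u^2} \leq 2\|u\|_\infty\nh{u},
\end{align}
and every $u \in \W^{m,2}$ satisfies
\begin{align}
\label{eq:interp}
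h^{2k}\|u^{(k)}\|^2 \leq C(\|u\|^2 + h^{2m}\|u^{(m)}\|^2), \quad (k=0,\ldots,m).
\end{align}
\end{lemma}

\begin{proof}
The three bounds in \eqref{eq:calc} follow, in order, from $\int |(u^2)'| \leq 2\|u\|\|u'\|$, from $\|u\|_\infty^2 \leq \|u\|^2 + \int|(u^2)'|$ and from $(u^2)'=2uu'$.

For \eqref{eq:interp}, let $P$ be the Taylor polynomial of $u$ at $0$ of degree $m-1$. Repeated integration gives $\|(u-P)^{(k)}\| \leq \|u^{(m)}\|$ for $0 \leq k \leq m$. Since $P$ lies in a fixed finite-dimensional space, $\|P^{(k)}\| \leq C\|P\| \leq C(\|u\|+\|u^{(m)}\|)$. This proves the case $h=1$. Rescaled to an interval $I$ of length $\ell$, it reads
\begin{align}
\label{eq:local}
\ell^{2k}\int_I |u^{(k)}|^2 \leq C\int_I \big(u^2 + \ell^{2m}|u^{(m)}|^2\big).
\end{align}
Now sum over a partition of $[0,1]$ into intervals of equal length $\ell \in [h/2,h]$.
\end{proof}

Let $J=[\theta_-,\theta_+]=[\min g_0-\delta, \max g_0+\delta]$, and write $\E_\theta$ for expectation when $Y \sim f_\theta$. We use the basic fact that $b$, the logarithm of a Laplace transform, is infinitely differentiable on $\Theta$ \citep[Chapter~2]{Brown}.

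\begin{lemma}
\label{lem:loss}
Under (C1), each partial derivative of $l_\alpha(y,\theta)$ in $(\alpha,\theta)$, including that of order zero, exists and is bounded over $\alpha \in A$, $\theta \in J$ and $y \in \mathcal{Y}$. Moreover, for some $\kappa>0$,
\begin{align*}
\E_\theta\, l_\alpha'(Y,\theta) = 0, \qquad \E_\theta\, l_\alpha''(Y,\theta) \geq \kappa, \qquad (\alpha \in A,\ \theta \in J).
\end{align*}
\end{lemma}

\begin{proof}
For $\theta \in J$, (C1) gives $f_\theta(y)e^{\pm\delta y} = f_{\theta\pm\delta}(y)e^{b(\theta\pm\delta)-b(\theta)} \leq C$, so that $|y| \leq C(1+|\log f_\theta(y)|)$. Each partial derivative of $f_\theta^\alpha = \exp(\alpha\log f_\theta)$ equals $f_\theta^\alpha$ times a polynomial in $y$ and $\log f_\theta$ whose coefficients are bounded on $A \times J$. Its absolute value is therefore at most $Cf_\theta^\alpha(1+|\log f_\theta|)^k$ for some $k$. This is bounded, because $f_\theta \leq C$ and $0<a_1 \leq \alpha \leq a_2$. In the same way, each partial derivative of $f_\theta^{1+\alpha}$ is dominated by $Cf_\theta$, and hence by the integrable function $C(f_{\theta_-}+f_{\theta_+})$. We may thus differentiate under the integral sign, and the first claim follows.

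With $\psi_\theta(y) = f_\theta^\alpha(y)\{y-b'(\theta)\}$ we have
\begin{align*}
l_\alpha'(y,\theta) = (1+\alpha)\Big\{\int f_\theta\psi_\theta\, d\mu - \psi_\theta(y)\Big\},
\end{align*}
which has mean zero under $f_\theta$. Differentiate once more and take the mean. The two terms containing $\partial\psi_\theta/\partial\theta$ cancel, leaving
\begin{align*}
\E_\theta\, l_\alpha''(Y,\theta) = (1+\alpha)\int f_\theta^{1+\alpha}(y)\{y-b'(\theta)\}^2\, d\mu(y).
\end{align*}
This is positive, as the distribution is not a point mass. By the same domination it is continuous on the compact set $A \times J$, so its minimum $\kappa$ is positive.
\end{proof}

The third lemma is the variance computation on which both theorems rest.

\begin{lemma}
\label{lem:noise}
Let $\xi_1,\ldots,\xi_n$ be independent, continuously differentiable random functions on $A$ with $\E\xi_i(\alpha)=0$ for all $\alpha$. Suppose that the $\xi_i$ and their derivatives $\dot\xi_i$ are bounded by a constant. Then for each $h \in (0,1]$ there is a random variable $Z_\xi \geq 0$ with $\E Z_\xi^2 \leq C/(nh)$ such that
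\begin{align*}
\Big|\frac{1}{n}\sum_{i=1}^n \xi_i(\alpha)u(t_i)\Big| \leq Z_\xi\nh{u} \qquad \text{for all } \alpha \in A,\ u \in \W^{1,2}.
\end{align*}
\end{lemma}

\begin{proof}
Equip $\W^{1,2}$ with the Hilbert norm $\nh{\cdot}$. By \eqref{eq:calc} and the Riesz representation theorem, evaluation at $t_i$ is the inner product with a non-random element $R_i$ satisfying $\nh{R_i}^2 \leq 2/h$. The average in the statement is then the inner product of $u$ with $V(\alpha) = n^{-1}\sum_i \xi_i(\alpha)R_i$, and
\begin{align*}
\sup_{\alpha \in A}\nh{V(\alpha)} \leq Z_\xi := \nh{V(a_1)} + \int_A \nh{\dot V(\alpha)}\, d\alpha.
\end{align*}
Since the $\xi_i(\alpha)$ are independent and centred,
\begin{align*}
\E\nh{V(\alpha)}^2 = \frac{1}{n^2}\sum_{i=1}^n \E\{\xi_i(\alpha)^2\}\nh{R_i}^2 \leq \frac{C}{nh}.
\end{align*}
The $\dot\xi_i(\alpha)$ are also independent and, by bounded convergence, centred. Hence $\dot V(\alpha)$ obeys the same bound, and the Cauchy--Schwarz inequality gives $\E Z_\xi^2 \leq C/(nh)$.
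\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $M$ bound $|l_\alpha''|$ and $|l_\alpha'''|$ in Lemma~\ref{lem:loss} and take $\eta = \min\{\delta,\kappa/M\}$. Define
\begin{align*}
\xi_i(\alpha) = l_\alpha'(Y_i,g_0(t_i)), \qquad \tau_i(\alpha) = \E\, l_\alpha''(Y_i,g_0(t_i)), \qquad \zeta_i(\alpha) = l_\alpha''(Y_i,g_0(t_i)) - \tau_i(\alpha).
\end{align*}
For $\alpha \in A$ and $\|u\|_\infty \leq \eta$, Taylor's theorem gives
\begin{align*}
\Delta_\alpha(u) = \frac{1}{n}\sum_{i=1}^n \xi_i(\alpha)u(t_i) + \frac{1}{2n}\sum_{i=1}^n \zeta_i(\alpha)u(t_i)^2 + \frac{1}{n}\sum_{i=1}^n \Big\{\frac{\tau_i(\alpha)}{2}+\rho_i\Big\}u(t_i)^2,
\end{align*}
where $|\rho_i| \leq M\eta/6 \leq \kappa/6$. As $\kappa \leq \tau_i(\alpha) \leq M$, the last term lies between $\kappa\|u\|_n^2/3$ and $M\|u\|_n^2$. By Lemma~\ref{lem:loss}, both the $\xi_i$ and the $\zeta_i$ satisfy the conditions of Lemma~\ref{lem:noise}. Apply that lemma to $u$ in the first term and to $u^2$ in the second. By \eqref{eq:calc}, the sum of these two terms is at most
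\begin{align*}
Z_\xi\nh{u} + \tfrac12 Z_\zeta\nh{u^2} \leq (Z_\xi+\eta Z_\zeta)\nh{u}
\end{align*}
in absolute value. The proposition follows with $Z = Z_\xi+\eta Z_\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $h=\lambda^{1/(2m)}$, so that $h \to 0$ and $nh^2 \to \infty$, and let $n$ be large. For $u \in \W^{m,2}$, \eqref{eq:interp} gives $\nh{u} \leq C\nml{u}$. By (C3) with $\varphi=u^2$ and \eqref{eq:calc}, we have $\|u\|^2 \leq \|u\|_n^2 + C(nh)^{-1}\nml{u}^2$. Since $nh \to \infty$, it follows that
\begin{align}
\label{eq:design}
\|u\|_n^2 + \lambda\|u^{(m)}\|^2 \geq c\nml{u}^2.
\end{align}

Suppose that $\ah \in A$; otherwise define $\gh$ arbitrarily. Let $\gh$ minimize $L_n$ over
\begin{align*}
T = \{g \in \W^{m,2} : \|g-g_0\|_\infty \leq \eta\}.
\end{align*}
The minimum is attained. Indeed, the loss is bounded on $T$, so a minimizing sequence is bounded in $\nml{\cdot}$. A subsequence converges weakly, hence pointwise, to an element of $T$. The loss terms converge along it and the penalty is weakly lower semicontinuous.

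Put $u=\gh-g_0$. By Proposition~\ref{prop:1} and \eqref{eq:design},
\begin{align*}
0 \geq L_n(\gh)-L_n(g_0) &= \Delta_{\ah}(u) + \lambda\|u^{(m)}\|^2 + 2\lambda\langle g_0^{(m)},u^{(m)}\rangle \\
&\geq c\nml{u}^2 - CZ\nml{u} - 2\lambda^{1/2}\|g_0^{(m)}\|\nml{u}.
\end{align*}
This inequality and \eqref{eq:calc} give
\begin{align}
\label{eq:final}
\nml{u}^2 \leq C(Z^2+\lambda), \qquad \|u\|_\infty^2 \leq Ch^{-1}(Z^2+\lambda).
\end{align}
The first bound has expectation at most $C\{(nh)^{-1}+\lambda\}$. By Markov's inequality it exceeds $D\{(nh)^{-1}+\lambda\}$ with probability at most $C/D$. The second has expectation at most $C\{(nh^2)^{-1}+h^{2m-1}\} \to 0$. Hence, with probability tending to one, $\ah \in A$ and $\|u\|_\infty<\eta$. In that case $\gh$ is an interior point of $T$ in $\W^{m,2}$, and therefore a local minimizer of $L_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
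Here $h \asymp n^{-1/(2m+1)}$ and $Z^2+\lambda=O_P(h^{2m})$. Apply \eqref{eq:final} and \eqref{eq:interp}.
\end{proof}

\subsection{Proofs of Theorem 2 and Corollary 2}

We now compare $\gh$ with a spline close to $g_0$. This requires the standard spline approximation theorem \citep[Section~6.4]{Schumaker}: under (D4), if $g_0 \in \mathcal{C}^j([0,1])$ with $m \leq j \leq p$ and $m<p$, there is an $s \in S_K^p$ such that
\begin{align}
\label{eq:approx}
\|s^{(k)}-g_0^{(k)}\|_\infty \leq CK^{k-j}, \quad (k=0,\ldots,m).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $n$ be large and put
\begin{align*}
h = \max\{K^{-1},\lambda^{1/(2m)}\}, \qquad \beta = \lambda h^{-m}+K^{-j}.
\end{align*}
Then $\lambda h^{-m} = \min\{\lambda K^m,\lambda^{1/2}\}$, so that $(nh)^{-1}+\beta^2 \leq 2r_n$. Every $v \in S_K^p$ satisfies
\begin{align}
\label{eq:inverse}
h^k\|v^{(k)}\| \leq C\nml{v}, \quad (k=0,\ldots,m).
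\end{align}
For $h=\lambda^{1/(2m)}$ this is \eqref{eq:interp}. For $h=K^{-1}$, apply \eqref{eq:local} with $p$ in place of $m$ on each knot interval, where $v^{(p)}=0$ and $\ell \asymp K^{-1}$, and sum. In particular, $\nh{v} \leq C\nml{v}$. Integration by parts, \eqref{eq:calc} and (D5) give
\begin{align*}
\Big|\|v\|_n^2 - \int_0^1 v^2\, dQ\Big| \leq \|Q_n-Q\|_\infty\, h^{-1}\nh{v}^2 = o(1)\nml{v}^2
\end{align*}
uniformly in $v$. As the density of $Q$ is bounded away from zero, \eqref{eq:design} holds on $S_K^p$.

Let $w=s-g_0$. By \eqref{eq:approx}, $\|s^{(m)}\| \leq C$, $\|w\|_\infty \leq CK^{-j}$ and $\nh{w} \leq Ch^j$. Moreover $h^j \leq \beta$, since either $h^j=K^{-j}$ or $h^j \leq h^m = \lambda h^{-m}$. Thus $s \in T$ for large $n$, and both $\|w\|_n$ and $\nh{w}$ are at most $C\beta$.

When $\ah \in A$, let $\gh$ minimize $L_n$ over the compact set $T \cap S_K^p$ and put $v=\gh-s$. Use both sides of Proposition~\ref{prop:1}, the inequality $\|v+w\|_n^2 \geq \frac12\|v\|_n^2-\|w\|_n^2$, \eqref{eq:design} and \eqref{eq:inverse} to obtain
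\begin{align*}
0 \geq L_n(\gh)-L_n(s) &= \Delta_{\ah}(v+w) - \Delta_{\ah}(w) + \lambda\|v^{(m)}\|^2 + 2\lambda\langle s^{(m)},v^{(m)}\rangle \\
&\geq c\nml{v}^2 - C(Z+\beta)\nml{v} - C(Z+\beta)\beta.
\end{align*}
Hence $\nml{v} \leq C(Z+\beta)$, and so $\nh{\gh-g_0} \leq C(Z+\beta)$. By \eqref{eq:calc},
\begin{align*}
\|\gh-g_0\|^2 \leq C(Z^2+\beta^2), \qquad \|\gh-g_0\|_\infty^2 \leq CK(Z^2+\beta^2).
\end{align*}
These bounds have expectations at most $Cr_n$ and $CKr_n$, and
\begin{align*}
Kr_n \leq K^2/n + K\min\{\lambda^2K^{2m},\lambda\} + K^{1-2j} \to 0.
\end{align*}
Markov's inequality completes the proof as for Theorem~\ref{thm:1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
Here $h \asymp n^{-1/(2m+1)}$ and $Z+\beta=O_P(h^m)$. By \eqref{eq:inverse} and \eqref{eq:approx},
\[
\|\gh^{(k)}-g_0^{(k)}\| \leq Ch^{-k}\nml{v} + CK^{k-j} = O_P(h^{m-k}). \qedhere
\]
\end{proof}

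\end{document}
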